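# A SHORT CONVERGENCE PROOF FOR DIRECTION-CONSTRAINED BIASED COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

L-ACTION (Anonymous, 2026) replaces error feedback by a sign rule: each coordinate of the compression error must agree with the previous aggregated gradient. We give a short, self-contained proof of its convergence theorem. The proof estimates one vector, the previous gradient plus the current error, from above and from below. It keeps the original constants, removes two of the five terms in the bound, and covers every learning rate for which the original argument is valid. The theorem as printed also admits arbitrarily small learning rates, and there it is false whenever the sign-inconsistency level $r$ is positive. We give a counterexample and a correction. Once $L\eta$ is replaced by $\max\{L\eta,r\}$ in the heterogeneity term, the theorem holds on its entire printed parameter range.

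## 1 INTRODUCTION

In distributed training, $n$ nodes cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where $f$ is smooth and possibly nonconvex. To save bandwidth, node $i$ sends a compressed version $g_i^t$ of $\nabla f_i(x^t)$, and the model is updated by

$$x^{t+1}=x^t-\eta g^t,\qquad g^t=\frac1n\sum_{i=1}^n g_i^t,\qquad \eta>0. \tag{1}$$

With biased compressors and heterogeneous data, this iteration can diverge or cycle (Beznosikov et al., 2023; Thomsen et al., 2026). EF21 (Richtárik et al., 2021) restores convergence by storing an extra vector at each node. Another option is to choose the sign of the bias, as Xia et al. (2022) do for rounding errors. Anonymous (2026), henceforth *the source paper*, develops this option for distributed compression. Its ACTION condition aligns the error with the current gradient. Its main result concerns the implementable variant L-ACTION, which aligns the error with $g^{t-1}$.

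The only earlier proof of that result known to us is the source paper's (Appendix D.2, Eqs. (18)–(46)). It bounds the inner product between the current gradient and the error through a chain of estimates, then sums a recursion involving two consecutive gradients. We instead show that large errors force long steps. The descent inequality already rewards long steps, so the errors nearly pay for themselves. Our contributions are:

- **A short proof with a smaller bound.** One inequality (Lemma 2), added to the standard descent estimate, proves the L-ACTION theorem without two of its initialization terms. The ACTION theorem follows in the same way.
- **A necessary correction.** The printed bound holds for $L\eta\ge r$, a restriction that the original proof also needs. It is false for $0<L\eta\le r/5$. Our corrected bound holds for all the learning rates in the printed statement.
- **The exact error floor.** For $\eta=\Theta(1/\sqrt T)$, the worst-case limit of the mean squared gradient is $r\omega\zeta^2/(1-r\omega)$, where $\omega$ measures compression error and $\zeta$ measures heterogeneity.

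## 2 THEORETICAL RESULTS

We use the setting of the source paper, except that the local objectives need only be differentiable.

**Assumption 1 (Smoothness and Lower Boundedness).** *The gradient $\nabla f$ is $L$-Lipschitz with $L>0$, and $f^{\inf}:=\inf f>-\infty$.*

**Assumption 2 (Bounded Gradient Dissimilarity).** *For all $x$ and $i$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.*

**Definition 1 (Compressors).** *A generalized biased compressor with parameter $\omega\ge0$ is a map $\mathcal C$ with $\|\mathcal C(z)-z\|^2\le\omega\|z\|^2$ for all $z$. It belongs to $\mathbb B(\omega,y)$ if, in addition, $y_j(\mathcal C(z)-z)_j\ge0$ for all $z$ and $j$.*

Write $u^t=\nabla f(x^t)$, $e^t=g^t-u^t$ and $\Delta=f(x^0)-f^{\inf}$. Fix $T\ge1$, and let $\hat x^T$ be uniform on $x^0,\dots,x^{T-1}$. Round $T$ does not affect this output, so in the analysis we take it to be an exact gradient step: $g^T=u^T$ and $e^T=0$. Set

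$$U=\sum_{t=0}^{T-1}\|u^t\|^2,\qquad G=\sum_{t=0}^{T}\|g^t\|^2,\qquad E=\sum_{t=0}^{T}\|e^t\|^2 .$$

The quantity to be bounded is $\mathbb E\|\nabla f(\hat x^T)\|^2=U/T$.

### 2.1 Descent Analysis

We start with two standard estimates. The first is the summed form of Li et al. (2021, Lemma 2), and the second is the summed form of the source paper's Lemma 2. Both are proved in Appendix A.

**Lemma 1 (Descent and Total Error).** *Let Assumptions 1–2 hold, and suppose that $\|g_i^t-\nabla f_i(x^t)\|^2\le\omega\|\nabla f_i(x^t)\|^2$ for all $i$ and $t$. Then, for every $h\ge L\eta$,*

$$U+(1-h)G\le\frac{2\Delta}{\eta}+E,\qquad E\le\omega(U+T\zeta^2). \tag{2}$$

It remains to show that $G$ is almost as large as $U+E$, so that $E$ nearly cancels in the first inequality.

### 2.2 ACTION: The Current Gradient as Reference

The ACTION condition is $\langle u^t,e^t\rangle\ge0$. Since $g^t=u^t+e^t$, it gives $G\ge U+E$ at once, and we recover the source paper's Theorem 1.

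**Theorem 1 (Convergence of ACTION).** *In the setting of Lemma 1, suppose that ACTION holds in every round and that $(1+\omega)L\eta\le1$. Then*

$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta}{\eta T}+\omega L\eta\zeta^2 .$$

### 2.3 L-ACTION: The Previous Aggregate as Reference

**Definition 2 (L-ACTION).** *Let $g^{-1}=0$. In round $t$, node $i$ sends $\mathcal C^t(\nabla f_i(x^t))$ with $\mathcal C^t\in\mathbb B(\omega,g^{t-1})$, except that for $t\ge1$ it sends the coordinates with $g_j^{t-1}=0$ exactly.*

This is Algorithm 3 of the source paper. The exception is its line 7, which the original proof also uses. Sending a coordinate exactly cannot increase the error, so Lemma 1 applies. Averaging the sign constraints over the nodes gives, for $t\ge1$,

$$e_j^t\ne0\quad\Longrightarrow\quad g_j^{t-1}e_j^t>0. \tag{3}$$

As in the source paper, sign inconsistency is measured by

$$S_t^-=\{j:g_j^tu_j^t<0\},\qquad R_t=\frac{\sum_{j\in S_t^-}(u_j^t)^2}{\|u^t\|^2},\qquad r=\sup_tR_t,$$

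with $R_t=0$ when $u^t=0$. Our upper bounds use only that $R_t\le r$ for $t<T$.

Now consider the vector $u^{t-1}+e^t$. By (3), its two summands can oppose each other only on $S_{t-1}^-$, so it is long. By smoothness, it is close to $g^t$. These two facts give the lagged form of $G\ge U+E$.

**Lemma 2 (Errors Force Long Steps).** *Under Assumption 1, for all $h\ge L\eta$ and $\theta>0$, L-ACTION satisfies*

$$(1+h)^2G+\|e^0\|^2\ \ge\ \Big(1-\frac r\theta\Big)U+(1-\theta)E. \tag{4}$$

Eliminating $G$ between (2) and (4) yields the main theorem.

**Theorem 2 (Convergence of L-ACTION).** *Let Assumptions 1–2 hold, and let $h\ge L\eta$ satisfy*

$$(5\omega+3)h+\frac r{2h}\le1. \tag{5}$$

*Then L-ACTION satisfies*

$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta}{\eta T}+5\omega h\zeta^2+\frac{\|e^0\|^2}{T}. \tag{6}$$

For comparison, the source paper's Theorem 2 assumes

$$r<\frac{20\omega+10-\sqrt{(20\omega+10)^2-4}}2,\qquad L\eta<h_+:=\frac{1+r+\sqrt{(1+r)^2-4(5\omega+3)r}}{10\omega+6}, \tag{7}$$

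and asserts

$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\Delta}{\eta T}+5\omega L\eta\zeta^2+\frac{\|e^0\|^2}{T}+\Big(2(1+\omega)L\eta+\frac{(1-L\eta)r}{L\eta}\Big)\frac MT. \tag{8}$$

Here $M$ is printed as $\|f(x^0)\|^2$, although the derivation produces $\|\nabla f(x^0)\|^2$. Our result covers both readings.

**Corollary 1 (The Original Parameter Range).** *Under Assumptions 1–2 and (7), the bound (6) holds with $h=\max\{L\eta,r\}$. In particular, (8) holds whenever $L\eta\ge r$, even with the terms containing $M$ deleted.*

**Remark 1 (Range of the Original Proof).** The source paper's step from its Eq. (43) to its Eq. (44) requires $p(L\eta)\le0$, where

$$p(h)=(5\omega+3)h^2-(1+r)h+r.$$

Thus $L\eta$ must lie between the roots $h_-$ and $h_+$ of $p$, whereas (7) records only the upper limit. Appendix B.3 shows that $h_-\ge r$. Corollary 1 therefore contains every case that the original argument establishes. For $r=0$, this is the whole printed range.

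**Remark 2 (Comparison with Earlier Analyses).** Splitting coordinates by sign and comparing consecutive gradients both come from the source paper. Using the step-length term to pay for gradient drift is familiar from PAGE (Li et al., 2021) and EF21. Comparing norms of whole sequences is in the spirit of small-gain analysis (Nedić et al., 2017). The simplification here is to apply these ideas to the single vector $u^{t-1}+e^t$. Its drift from $g^t$ is absorbed by $G$, so $g^{t-1}$ never has to be expanded. The proof needs no two-step recursion and no separate descent estimate for the first round, and it invokes the compression bound only once.

## 3 NECESSITY OF THE CORRECTION

This section is not needed for the results above. It shows that (8) cannot hold on the whole range (7). The construction adapts the fixed-direction bias of Ajalloeian & Stich (2020, Remark 5) to the sign constraint, by making the iterates slide along a level set of $f$.

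**Proposition 1 (Exact Error Floor).** *Let $L,\omega,\zeta>0$ and $0<r<\min\{1,1/\omega\}$, and put $F=r\omega\zeta^2/(1-r\omega)$.*

*(i) There is a convex quadratic instance satisfying Assumptions 1–2, with a starting point and compressor, on which L-ACTION has $R_t=r$ and $\|\nabla f(x^t)\|^2=F$ for every $\eta>0$ and every $t$.*

*(ii) On any fixed instance satisfying Assumptions 1–2, runs of L-ACTION from a fixed $x^0$ with $\sup_tR_t\le r$ and $\eta=\Theta(1/\sqrt T)$ satisfy $\mathbb E\|\nabla f(\hat x^T)\|^2\le F+\mathcal O(1/\sqrt T)$.*

Take any $r>0$ allowed by (7) and any $0<L\eta\le r/5$. As $T\to\infty$, the right side of (8) tends to $5\omega L\eta\zeta^2<F$. Hence (8) fails on the instance in (i). That instance also rules out the rate $\mathcal O(1/\sqrt T)$ for fixed $r>0$. Corollary 1 does give this rate when $r=\mathcal O(1/\sqrt T)$. Appendix C shows that the source paper's own quantizer can stall in the same way.

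We do not locate the exact point in $r/5<L\eta<r$ at which (8) starts to fail. On that interval, Corollary 1 proves (8) with its $\zeta^2$ term enlarged by a factor less than five.

## 4 CONCLUSION

The convergence of ACTION and L-ACTION rests on one fact: a sign-constrained error lengthens the update, and the descent inequality rewards that length. This gives a short proof with the original constants and fewer terms. Persistent sign inconsistency leaves an error floor of order $r\omega\zeta^2$, which in the worst case no learning rate removes.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Distributed optimization with direction-constrained biased compression. Under review at ICLR 2027, 2026.

Aleksandr Beznosikov, Samuel Horváth, Peter Richtárik, and Mher Safaryan. On biased compression for distributed learning. *Journal of Machine Learning Research*, 24(276):1–50, 2023.

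Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

Peter Richtárik, Igor Sokolov, and Ilyas Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

Daniel Berg Thomsen, Adrien Taylor, and Aymeric Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. In *ICML*, 2026. arXiv:2605.31594.

Lu Xia, Stefano Massei, Michiel E. Hochstenbach, and Barry Koren. On the influence of stochastic roundoff errors and their bias on the convergence of the gradient descent method with low-precision floating-point computation. arXiv:2202.12276, 2022.

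## A PROOF OF LEMMAS

### A.1 Proof of Lemma 1

*Proof.* Smoothness and (1) give

$$\frac2\eta\big(f(x^t)-f(x^{t+1})\big)\ \ge\ 2\langle u^t,g^t\rangle-h\|g^t\|^2=\|u^t\|^2+(1-h)\|g^t\|^2-\|e^t\|^2 .$$

Summing over $0\le t\le T$ and discarding $\|u^T\|^2$ proves the first inequality. By convexity of the squared norm,

$$\|e^t\|^2\le\frac\omega n\sum_i\|\nabla f_i(x^t)\|^2=\omega\Big(\|u^t\|^2+\frac1n\sum_i\|\nabla f_i(x^t)-u^t\|^2\Big)\le\omega(\|u^t\|^2+\zeta^2).$$

Summing over $t<T$ proves the second, since $e^T=0$. □

### A.2 Proof of Lemma 2

*Proof.* Let $1\le t\le T$. By (3), the product $u_j^{t-1}e_j^t$ can be negative only for $j\in S_{t-1}^-$. Applying $2ab\ge-a^2/\theta-\theta b^2$ on those coordinates gives

$$\|u^{t-1}+e^t\|^2\ge\Big(1-\frac r\theta\Big)\|u^{t-1}\|^2+(1-\theta)\|e^t\|^2 .$$

The same vector equals $g^t-(u^t-u^{t-1})$, and $\|u^t-u^{t-1}\|\le h\|g^{t-1}\|$ by smoothness. Hence

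$$\|u^{t-1}+e^t\|^2\le\big(\|g^t\|+h\|g^{t-1}\|\big)^2\le(1+h)\big(\|g^t\|^2+h\|g^{t-1}\|^2\big).$$

Compare the two bounds, sum over $1\le t\le T$, and add $(1-\theta)\|e^0\|^2\le\|e^0\|^2$. □

## B PROOF OF THEOREMS

### B.1 Proof of Theorem 1

*Proof.* Take $h=L\eta\le1$. Inserting $G\ge U+E$ into (2) gives

$$(2-h)U\le\frac{2\Delta}\eta+hE\le\frac{2\Delta}\eta+h\omega(U+T\zeta^2).$$

The claim follows because $2-(1+\omega)h\ge1$. □

### B.2 Proof of Theorem 2

*Proof.* Condition (5) implies $h\le1/3$. Multiply (4) by $1-3h\in[0,1]$. Since $(1-3h)(1+h)^2=1-h-5h^2-3h^3\le1-h$, and $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$, we get

$$(1-h)G+\|e^0\|^2\ge\Big(1-3h-\frac r\theta\Big)U+(1-3h-\theta)E .$$

Inserting this into (2) gives

$$\Big(2-3h-\frac r\theta\Big)U\le\frac{2\Delta}\eta+\|e^0\|^2+(3h+\theta)\,\omega\,(U+T\zeta^2). \tag{9}$$

Take $\theta=2h$ and collect $U$ on the left. Its coefficient is $2-(5\omega+3)h-r/(2h)$, which is at least $1$ by (5). Dividing by $T$ gives (6). □

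### B.3 Proof of Corollary 1

*Proof.* Put $c=5\omega+3\ge3$. For $h>0$, condition (5) reads $q(h):=ch^2-h+r/2\le0$. The function $q$ is convex, and $\max\{L\eta,r\}$ equals $r$ or lies between $r$ and $h_+$. It therefore suffices to check these two points.

The first condition in (7) says that

$$r<\frac1{2c-1+\sqrt{(2c-1)^2-1}}\le\frac1{2c},$$

so $q(r)=r(cr-\frac12)\le0$. The square root defining $h_+$ is at most $1-r$, so $h_+\le1/c\le1/3$. Since $p(h_+)=0$, we have $q(h_+)=r(h_+-\frac12)\le0$. Thus Theorem 2 applies. The terms of (8) containing $M$ are nonnegative because $L\eta<1$. □

The same computation gives $h_-=r/(ch_+)\ge r$, as stated in Remark 1.

## C PROOF OF PROPOSITION 1

*Proof.* (i) Let $n=2$, $d=3$ and $a=\sqrt F$, so that $\omega(a^2+\zeta^2)=a^2/r$. With the unit vector $v=(\sqrt{1-r},-\sqrt r,0)$, define

$$f_{1,2}(x)=\frac L2\langle v,x\rangle^2\pm\zeta x_3,\qquad \mathcal C(z)=z+\big(0,\sqrt\omega\,\|z\|,0\big),\qquad x^0=\frac aLv .$$

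Assumptions 1–2 hold, and $\mathcal C\in\mathbb B(\omega,y)$ whenever $y_2\ge0$. At any $x$ with $\langle v,x\rangle=a/L$, the global gradient is $av$ and both local gradients have norm $\sqrt{a^2+\zeta^2}$. The aggregate there is

$$g=av+\Big(0,\frac a{\sqrt r},0\Big)=a\Big(\sqrt{1-r},\ \frac{1-r}{\sqrt r},\ 0\Big).$$

Since $\langle v,g\rangle=0$, induction gives $u^t=av$ and $g^t=g$ for every $t$. This is a run of L-ACTION, because $g_2>0$ and the third coordinate is always sent exactly. Only the second coordinate is sign-inconsistent, so $R_t=r$.

(ii) The derivation of (9) used only $L\eta\le h\le1/3$. For large $T$ we may therefore take $h=L\eta$ and $\theta=r$, which gives

$$\big(1-r\omega-3(1+\omega)L\eta\big)\frac UT\le\frac{2\Delta}{\eta T}+\frac{\|e^0\|^2}T+(r+3L\eta)\,\omega\zeta^2 .$$

Here $\|e^0\|^2\le\omega(\|u^0\|^2+\zeta^2)$. Substituting $\eta=\Theta(1/\sqrt T)$ proves the claim. □

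**Remark 3 (Stalling with DC-Q).** The source paper's two-bit quantizer rounds each coordinate of $z$ to a multiple of $\|z\|_\infty$. It rounds to the nearest multiple under a zero reference and upward under a positive one. In dimension two it satisfies Definition 1 with $\omega=1$, because a coordinate of largest magnitude is kept exactly.

Take $w=(6,-1)$, $f(x)=\langle w,x\rangle^2/74$, $x^0=w$ and $f_i(x)=f(x)+\langle z_i-w,x\rangle$, where

$$z_1=(0,108),\qquad z_2=(-300,-111),\qquad z_3=(318,0).$$

The $z_i$ average to $w$, and they are the local gradients wherever $\langle w,x\rangle=37$. Under either rounding rule they become $(0,108)$, $(-300,0)$ and $(318,0)$. Their average $(6,36)$ is positive and orthogonal to $w$. Hence $\nabla f(x^t)=w$ for every $t$ and every $\eta$, although $r=1/37$ lies below the threshold $15-\sqrt{224}>1/30$ in (7).
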